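# ScaledGD from a Cold Start: A Non-Asymptotic Global Rate at Every Rank for Small Fixed Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations that scaled gradient descent (ScaledGD) needs to find a best rank-$k$ approximation of a positive semidefinite matrix $M$ of rank $d>k$. The method is known to converge almost surely under an eigengap, but for $k>1$ the time it spends near saddle points was an open problem. We analyze the unmodified iteration, with no warm start, deflation or injected noise.

Start from a Gaussian matrix that is supported on the range of $M$ and is not too small. Let $L$ be a constant times $k$ times a logarithm of $d$, the condition number, the initial scale, the inverse accuracy $1/\epsilon$ and the inverse failure probability. For every fixed step size $\eta\le 1/\mathrm{poly}(L)$, ScaledGD reaches relative accuracy $\epsilon$ in $\mathrm{poly}(L)/(\eta\epsilon)$ iterations, without an eigengap. Under a relative eigengap $\Delta$, taking $\epsilon=\Delta$ bounds the time at which linear convergence begins. The dependence on $\Delta$ is optimal for this method up to logarithms.

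The proof uses a nearly monotone measure of instability and an invariant cone for the adjoint dynamics. Together they show that a slow trajectory is exponentially sensitive to its initial point, which we prove is improbable. The polynomials have large degree, and larger steps are not covered.

## 1 Introduction

ScaledGD (Tong et al., 2021) minimizes $f(X)=\frac14\|M-XX^\top\|_F^2$ over $X\in\mathbb R^{n\times k}$ by the iteration

$$X_{t+1}=X_t-\eta\nabla f(X_t)(X_t^\top X_t)^{-1}=(1-\eta)X_t+\eta MX_t(X_t^\top X_t)^{-1}. \tag{1}$$

Its purpose is to remove the polynomial dependence of gradient descent on the condition number. When $k$ is smaller than the rank of $M$, it must also select the leading eigenspace. Every other invariant $k$-dimensional subspace of the range of $M$ gives a saddle point.

Anonymous (2027) proved that, under an eigengap, (1) converges almost surely to a global minimizer for every $\eta\in(0,1)$. Their linear rate begins after a random entrance time, and they name a bound on this time as the main quantitative problem left open. Almost-sure convergence does not imply a useful bound: gradient descent can avoid all saddles and still spend exponential time near them (Du et al., 2017). This leads to the question:

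*Is randomly initialized ScaledGD an efficient algorithm for rank-$k$ approximation, for every spectrum and every $k$?*

The obstacle is noncommutativity. In an eigenbasis of $M$, row $i$ of the iterate is multiplied by $(1-\eta)I+\eta\lambda_i(X_t^\top X_t)^{-1}$. For $k=1$ these factors are scalars and can be compared. For $k>1$ they do not commute across time, and they depend on the random initialization. The ratio of trailing to leading coordinates, which drives the analysis of subspace iteration, then has no closed recursion.

We answer the question affirmatively for inverse-polynomial steps, without locating the bad initial points. We show that a slow trajectory has an exponentially large derivative with respect to $X_0$. We then show that such a derivative can occur only on a set of small Gaussian measure.

**Contributions.**

- *(i) A global iteration bound.* Theorem 3.1 gives a gap-free bound and a bound on the entrance time. With the largest step it admits, these are $\mathrm{poly}(k,\log)/\epsilon$ and $\mathrm{poly}(k,\log)/\Delta$. The dimension and the condition number enter only through logarithms.
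- *(ii) Adversarial starting points.* The theorem also covers any starting point in the range of $M$ whose singular values are not too small, after a single Gaussian perturbation. The size of the perturbation enters only through its logarithm.
- *(iii) Structure of the dynamics.* We identify a quantity that controls the instability of (1) and decreases up to small errors. We also find a quadratic cone that carries an unstable direction backward through the nonlinear parts of a trajectory (§4).

The theorem requires a step size that is inverse polynomial in $k$ and the logarithms above. It does not bound the entrance time on the whole interval $0<\eta<1$.

## 2 Related work

Table 1: Guarantees for underparameterized ScaledGD.

| Work | Rank | Step size | Guarantee | Global iteration bound for optimality |
|---|---|---|---|---|
| Li et al. (2025) | Any | Fixed or accuracy-dependent | Weak optimality | None |
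| Jedra & Shah (2025) | One, then deflation | $1/2$ | Optimal limit | Rank one |
| Anonymous (2027) | Any | $(0,1)$ | Optimal limit, almost surely | Rank one |
| This work | Any | At most $1/\mathrm{poly}(k,\log)$ | Optimal limit, high probability | $\mathrm{poly}(k,\log)/(\eta\Delta)$ |

**Underparameterized ScaledGD.** The closest work is Anonymous (2027). We use its change of variables, under which (1) is gradient descent on a log-determinant objective, and its radial decomposition of that objective. The objective appeared earlier in subspace tracking (Miao & Hua, 1998). Jedra & Shah (2025) analyze one column at a time. The weak optimality condition of Li et al. (2025) also holds at saddle points.

**Other methods.** For unpreconditioned gradient descent, Jin et al. (2023) use a sufficiently small initialization, and the global rate of Chen et al. (2024) assumes saddle escape. Subspace iteration reaches comparable guarantees in $O(\epsilon^{-1}\log n)$ steps, and block Krylov methods are faster (Musco & Musco, 2015). Our result concerns the complexity of ScaledGD and does not improve on those algorithms.

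**Saddle escape.** Stable-manifold arguments give no rate (Lee et al., 2016). The rates of Jin et al. (2017) require repeated perturbations. In the example of Du et al. (2017), the direction needed to leave a saddle has been contracted during the earlier passages, so each saddle multiplies the running time. Our cone limits this effect to one constant factor in total.

**Tools from dynamics.** Monotone quadratic forms are a classical way to prove expansion (Lewowicz, 1980). Our upper bound on sensitivity adapts the reparametrization method of Yomdin (1987). Burguet (2018) used that method to control the Lyapunov exponents of Lebesgue-typical points. We prove the finite-time, dimension-free estimate we need in Appendix B.

## 3 Setting and main result

→ **Problem and initialization.** Let $M=U\Lambda U^\top$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns, $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$, and $1\le k<d$. Put $\kappa=\lambda_1/\lambda_d$ and $\Delta=1-\lambda_{k+1}/\lambda_k$. Let $M_k$ be a best rank-$k$ approximation, and let $P_t$ be the orthogonal projector onto the range of $X_t$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

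We initialize by

$$X_0=U(\bar A+\Sigma G), \tag{2}$$

where $G\in\mathbb R^{d\times k}$ is standard Gaussian, and $\bar A\in\mathbb R^{d\times k}$ and the invertible matrix $\Sigma\in\mathbb R^{d\times d}$ are deterministic. Choose $\beta\ge1$ such that $\|\bar A\|,\|\Sigma\|\le\beta\sqrt{\lambda_1}$ and $\|\Sigma^{-1}\|\le\beta/\sqrt{\lambda_1}$.

→ **Global iteration bound.**

**Theorem 3.1 (Global rate from a cold start).** *There are absolute constants $C_0,C_1$ with the following property. Let $\epsilon,\delta\in(0,1)$, and let $L$ be an integer. Suppose*

$$L\ge C_0k\log\frac{2d\kappa\beta}{\epsilon\delta},\qquad 0<\eta\le L^{-C_1},\qquad T=\Big\lceil\frac{L^{C_1}}{\eta\epsilon}\Big\rceil .$$

*Outside an event of probability at most $\delta$, every trajectory of (1)–(2) with*

$$X_0^\top X_0\succeq(\lambda_1/L)I_k \tag{3}$$

*satisfies the following for all $t\ge T$.*

*(i) Gap-free accuracy. For every $i\le k$,*

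$$\|(I-P_t)M(I-P_t)\|\le(1+\epsilon)\lambda_{k+1},\qquad |\lambda_i(X_t^\top X_t)-\lambda_i|\le\epsilon\lambda_i,$$

$$|M-X_tX_t^\top|^2-|M-M_k|^2\le\epsilon|M_k|^2 .$$

*(ii) Entrance time. If $\epsilon\le\Delta$, then*

$$|X_tX_t^\top-M_k|\le\lambda_1(1-\eta\Delta/5)^{t-T}.$$

Condition (3) holds in the following cases.

- Let $\bar A=0$ and $\Sigma=\sigma I$. When $M\succ0$, this means independent $N(0,\sigma^2)$ entries. If $d\ge4k$ and $\sigma^2\ge\lambda_1/d$, then (3) fails with probability at most $e^{-d/32}$. This follows from $\Pr[\sigma_{\min}(G)<\sqrt d-\sqrt k-x]\le e^{-x^2/2}$ (Davidson & Szarek, 2001).
- For any $d>k$, let $\bar A=0$ and $\sigma_{\min}(\Sigma)^2\ge k^3\lambda_1/\delta^2$. With probability at least $1-\delta$, every column of $G$ is at distance at least $\delta/k$ from the span of the others. Then $\operatorname{tr}(G^\top G)^{-1}\le k^3/\delta^2$, which gives (3). Taking $\Sigma$ proportional to $\Lambda$ covers a suitably scaled Gaussian sketch of $M$.
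- If $\bar A^\top\bar A\succeq\lambda_1I$, then (3) holds whenever $\|\Sigma G\|\le\sqrt{\lambda_1}/2$. The range of $\bar A$ may be a nonleading invariant subspace.

The factor $1/\Delta$ cannot be removed. For $k=1$ and $d=2$, one step multiplies the ratio of the second coordinate to the first by at least $1-\Delta$. We have not optimized the constants, and the proof gives $C_1=3900$.

## 4 The monotone structure of ScaledGD

Throughout, $C$, $c$ and $O(\cdot)$ refer to absolute constants that do not depend on $C_0$. The constant $C_0$ is chosen last. We write $\alpha=1-\eta$ and $\{A,A'\}=AA'+A'A$.

→ **Hidden coordinates.** Write $X_t=U\Lambda^{1/2}Z_t$. For $Z$ of full column rank, define

$$S=Z^\top\Lambda Z,\quad D=S^{-1},\quad Y=\Lambda ZD,\quad N=\Lambda-YSY^\top,\quad V=Y-Z,\quad B=Z^\top Z-I .$$

Then $S=X^\top X$, and (1) becomes $Z_{t+1}=F(Z_t)$ with

$$F(Z)=Z+\eta V=Z-\eta\nabla h(Z),\qquad h(Z)=\tfrac12|Z|^2-\tfrac12\log\det S .$$

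The minimum of $h$ is $h_\star=\frac k2-\frac12\sum_{i\le k}\log\lambda_i$. We have $N\succeq0$, $\ker N=\operatorname{range}Z$, and

$$Z^\top Y=I,\qquad Z^\top V=-B,\qquad V^\top Y=Y^\top Y-I=V^\top V-B. \tag{4}$$

The Jacobian $J=\mathrm dF(Z)$ is self-adjoint and is given by

$$JE=\alpha E+\eta\,\mathcal PE-\eta\,YE^\top Y,\qquad \mathcal PE:=NED. \tag{5}$$

A prime denotes evaluation at $Z'=F(Z)$, and a subscript $t$ denotes evaluation at $Z_t$. Put

$$\nu=\|N\|=\|(I-P)M(I-P)\|,\qquad \theta=\|\mathcal P\|=\nu\|D\| .$$

At a critical point, $\theta$ is the largest omitted eigenvalue divided by the smallest selected one. Thus $\theta>1$ at saddles.

**Lemma 4.1 (Residual monotonicity).** *For every $\eta\in(0,1)$, $Z'$ has full column rank and $\nu'\le\nu$.*

→ **A measure of instability.** Early in the trajectory, much of the motion is a uniform shrinking of $Z$, which we do not want to count. We therefore use two modes $\chi\in\{0,1\}$ and set

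$$\Omega=Y-\chi Z,\qquad\Gamma=\Omega^\top\Omega,\qquad g=\|\Gamma\|,\qquad\Theta=\|\nu D+\Gamma\| .$$

Let $K\ge\max\{k,C\}$ and $\eta\le K^{-30}$. Call $Z$ *tame* if $\theta\le2K$, $\|Y\|^2\le2K$ and, in mode 1, $\|B\|\le K^{-20}$. Define

$$\mathrm{err}=\eta K\ \text{ in mode 0},\qquad \mathrm{err}=K^{10}\big(\eta\|B\|+\eta^2|V|^2\big)\ \text{ in mode 1}.$$

**Lemma 4.2 (Decay of instability).** *Let $Z$ be tame. In either fixed mode,*

$$\Theta'\le\Theta-\eta(\Theta-\theta)^2+C\,\mathrm{err}. \tag{6}$$

*If $\bar\Theta\ge\max\{\Theta,1\}$, and also $\bar\Theta\ge K$ in mode 0, then*

$$g'\le\max\{0.65\,\bar\Theta,\ g-0.04\,\eta\bar\Theta^2\}. \tag{7}$$

→ **An invariant cone.** Inequality (7) makes $g$ small enough for the next lemma, which transports an unstable covector one step backward.

**Lemma 4.3 (Backward cone invariance).** *Let $Z$ be tame, let $0.85\le\vartheta\le2K$, and assume $g/0.65\le\vartheta/0.85$. Let $Z'^\top\xi'$ be symmetric and put $\xi=J\xi'$. Then $Z^\top\xi$ is symmetric and*

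$$\langle\xi,(\mathcal P-\vartheta+C\,\mathrm{err})\xi\rangle\ \ge\ \big(1+\eta(\vartheta-1)\big)^2\langle\xi',(\mathcal P'-\vartheta)\xi'\rangle. \tag{8}$$

The lemma needs neither an eigengap nor proximity to a critical point. Appendix A proves all three lemmas.

## 5 Global convergence analysis

### 5.1 A deterministic schedule

Set $m=L^{12}$ and $K=L^{130}$, and assume $\eta\le K^{-30}$. Define levels

$$\gamma_0=\gamma_1=K,\qquad\gamma_{j+1}=0.99\,\gamma_j\quad(j\ge1).$$

Let $j_*$ be the first index with $\gamma_j\le0.1$, and let $j_{\rm end}$ be the first with $\gamma_j\le\epsilon/L^3$. Then $j_{\rm end}<L$.

*Round* $j$ is the time interval $[t_j,t_{j+1})$, where $t_0=0$. Its duration is $\tau_j=\eta(t_{j+1}-t_j)$. We use mode 0 in round 0 and mode 1 afterward. In round $j$, a *block* consists of $b_j=\lfloor1/(\eta\gamma_j)\rfloor$ steps, and an *epoch* consists of $m$ blocks. Each round has the smallest whole number of epochs for which

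$$\tau_0\ge L,\qquad\gamma_j\tau_j\ge K+15\eta\,t_{\min(j,j_*)}\quad(1\le j\le j_{\rm end}). \tag{9}$$

Round $j_{\rm end}+1$ lasts forever.

We have $\tau_0\le2L$. For $1\le j<j_*$, we have $K+\eta t_{j+1}\le(1+15/\gamma_j)(K+\eta t_j)$, and the sum of $1/\gamma_j$ over these rounds is at most $C$. Hence

$$\gamma_j\tau_j\le CK\quad(1\le j\le j_{\rm end}),\qquad \eta\,t_{j_{\rm end}+1}\le L^{134}/\epsilon. \tag{10}$$

A trajectory is *on schedule up to time $t$* if (3) holds, $\|Z_0\|^2\le e^L$, and $\Theta_u\le1+\gamma_j$ whenever $u\le t$ lies in round $j$.

It *stalls* at a time $t$ of round $j\le j_{\rm end}$ if $\theta_t\ge1+0.95\gamma_j$ and either $j=0$ or $t\ge(t_j+t_{j+1})/2$.

**Lemma 5.1 (Budgets).** *Suppose a trajectory is on schedule up to time $t$, and restrict all times to $u\le t$. Then every $Z_u$ is tame and $\sum_{u<t_1}\eta|\Omega_u|^2\le L^2$. For $j\ge1$ and $u\ge t_j$,*

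$$h(Z_u)-h_\star\le\frac{L^2\gamma_j}{1+\gamma_j},\qquad\|B_u\|\le\gamma_j .$$

*Moreover, for $j\ge1$,*

$$\sum_{u\ge t_j}\eta|V_u|^2\le\frac{2L^2\gamma_j}{1+\gamma_j},\qquad\sum_{u\ge t_j}\mathrm{err}_u\le\frac{\gamma_j}{K^2}.$$

### 5.2 Stalls and sensitivity

**Proposition 5.2 (A stall forces sensitivity).** *If a trajectory is on schedule up to time $t$ and stalls at $t$, then $\log\|\mathrm dF^t(Z_0)\|>K/L^2$.*

**Proposition 5.3 (Sensitivity is improbable).** *Outside an event of probability $\delta/2$, we have $\log\|\mathrm dF^t(Z_0)\|\le K/L^2$ for every $t<t_{j_{\rm end}+1}$ up to which the trajectory is on schedule.*

With high probability, therefore, a trajectory that is on schedule cannot stall. Without a stall, (6) pushes $\Theta$ below the next level, so the trajectory stays on schedule. Appendix C proves these statements and deduces Theorem 3.1.

## 6 Conclusion

With a small fixed step and a Gaussian initialization that is not too small, ScaledGD passes all its saddle points in a number of iterations that is polynomial in the rank, polylogarithmic in the dimension and the condition number, and nearly linear in the inverse gap.

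Two questions remain. The first is to extend the bound to every $\eta\in(0,1)$, where the Jacobian can be singular and our backward transport can fail. The second is to decide whether the polynomial dependence on $k$ is necessary.

## A Proofs :: One-step identities and geometry

### A.1 Perturbation formulas

Direct multiplication shows that

$$\mathcal R(Z):=\begin{pmatrix}\Lambda^{-1}&Z\\Z^\top&0\end{pmatrix}^{-1}=\begin{pmatrix}N&Y\\Y^\top&-D\end{pmatrix}.$$

For a real or complex perturbation $E$, with transposes never conjugated,

$$\mathcal R(Z+E)=(I+\mathcal R(Z)\mathcal E)^{-1}\mathcal R(Z),\qquad\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}. \tag{11}$$

Multiplying $\Lambda$ by a positive scalar changes none of $F$, $Y$, $\mathcal P$ and $\nu D$. In a local calculation we may therefore assume $\|N\|=\|D\|=\sqrt\theta$, so that $\|\mathcal R\|\le\sqrt\theta+\|Y\|$. The first-order terms of (11) are

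$$\mathrm dN=-NEY^\top-YE^\top N,\qquad \mathrm dD=-DE^\top Y-Y^\top ED,\qquad \mathrm dY=NED-YE^\top Y .$$

This proves (5).

Suppose $\theta,\|Y\|^2\le x$ for some $x\ge1$, and $|E|\le c/\sqrt x$. Then the Neumann series for (11) converges, its second-order remainder is $O(x^{3/2}|E|^2)$, and

$$\|J(Z+E)-J(Z)\|\le C\eta x^{3/2}|E|. \tag{12}$$

Now let $Z$ be tame. By (4), $g\le2K$ in both modes. Also $K^{10}\eta^2|\Omega|^2\le\mathrm{err}$, and $\mathrm{err}\le\eta/K$ in mode 1.

In mode 1, take $E=\eta V$ and use (4) and $NV=NY$. In mode 0, write $Z'=\alpha(Z+\eta Y/\alpha)$. The outer factor $\alpha$ changes $\nu D$, $\Gamma$ and $\mathcal P$ by $O(\eta K)$. In both modes we obtain, in operator norm,

$$\nu D'=\nu D-\eta\{\nu D,\Gamma\}+O(\mathrm{err}), \tag{13}$$

$$\Gamma'=\Gamma+\eta\big(\{\Omega^\top N\Omega,D\}-2\Gamma^2-2\chi\Gamma\big)+O(\mathrm{err}). \tag{14}$$

Similarly, $\|\mathcal P'-\mathcal P\|\le C(K^{3/2}\eta|\Omega|+\mathrm{err})$, and

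$$\langle\xi,(\mathcal P'-\mathcal P)\xi\rangle=-2\eta\langle\mathcal P\xi,\ YY^\top\xi+\xi\Gamma\rangle+O(\mathrm{err})|\xi|^2. \tag{15}$$

### A.2 Proof of Lemma 4.1

Since $Y^\top Z'=\alpha I+\eta Y^\top Y\succ0$, the matrix $Z'$ has full column rank. For any vector $y$,

$$y^\top N'y=\min_v\,(y-Z'v)^\top\Lambda(y-Z'v).$$

Take $v=(Y^\top Z')^{-1}Y^\top y$ and $w=y-Z'v$. Then $Y^\top w=0$. Using $NZ=0$, we get

$$w^\top\Lambda w=w^\top Nw=\tilde y^\top N\tilde y,\qquad\tilde y=y-\eta Yv=\alpha(\alpha I+\eta YY^\top)^{-1}y .$$

Since $|\tilde y|\le|y|$, it follows that $\nu'\le\nu$. ∎

### A.3 Proof of Lemma 4.2

**Step 1: decay of $\Theta$.** Let $\Xi=\nu D+\Gamma$ and $\Gamma_1=\Omega^\top(I-N/\nu)\Omega$, so that $0\preceq\Gamma_1\preceq\Gamma\preceq\Theta I$. By Lemma 4.1, (13) and (14),

$$\nu'D'+\Gamma'\preceq\tilde\Xi:=\nu D'+\Gamma'=\Xi-\eta\big(\{\Gamma_1,\nu D\}+2\Gamma^2+2\chi\Gamma\big)+O(\mathrm{err}).$$

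Let $v$ be a top unit eigenvector of $\tilde\Xi$, and put $x=\eta Kg+\mathrm{err}$. Since $\|\tilde\Xi-\Xi\|=O(x)$,

$$\nu Dv=\Theta v-\Gamma v+O(x).$$

Also $\eta gx=O(\mathrm{err})$ and $|\Gamma_1v|^2\le\Theta\,v^\top\Gamma_1v$. Therefore

$$\Theta'\le\Theta-2\eta\big(\Theta\,v^\top\Gamma_1v-\langle\Gamma_1v,\Gamma v\rangle+|\Gamma v|^2\big)+O(\mathrm{err})\le\Theta-\eta|\Gamma v|^2+O(\mathrm{err}).$$

Finally, $|\Gamma v|\ge\Theta-\theta-O(x)$ and $0\le\Theta-\theta\le g$. Hence $|\Gamma v|^2\ge(\Theta-\theta)^2-O(gx)$, which gives (6).

**Step 2: decay of $g$.** By (14), $\|\Gamma'-\Gamma\|\le C\eta K^2$. This settles the case $g<0.64\bar\Theta$.

Otherwise, let $v$ be a top unit eigenvector of $\Gamma'$, so that $v^\top\Gamma v\ge g-C\eta K^2$. Since $\nu D+\Gamma\preceq\bar\Theta I$,

$$|\nu Dv|^2\le\bar\Theta\,v^\top\nu Dv\le\bar\Theta(\bar\Theta-v^\top\Gamma v)\le(0.601\bar\Theta)^2 .$$

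Now (14) gives

$$g'\le g+2\eta g(0.601\bar\Theta-g)+C\eta\bar\Theta^2/K\le g-0.04\,\eta\bar\Theta^2. \qquad ∎$$

### A.4 Proof of Lemma 4.3

**Step 1: symmetry.** We have $F(ZO)=F(Z)O$ for every orthogonal $O$. Thus $J(ZA)=Z'A$ for every skew-symmetric $A$. It follows that $\langle\xi,ZA\rangle=\langle\xi',Z'A\rangle=0$, so $Z^\top\xi$ is symmetric.

**Step 2: expansion.** Define

$$r=(\mathcal P-\vartheta)\xi,\quad a_1=Y^\top\xi,\quad a_2=\xi\Omega^\top,\quad w^2=|r|^2+\vartheta(|a_1|^2+|a_2|^2).$$

Let $\zeta=(1+\eta(\vartheta-1))\xi'$. Inverting (5) gives

$$\zeta=\xi-\eta(r-Ya_1^\top)+O(\eta^2K^{3/2}w).$$

Consequently,

$$\langle\zeta,(\mathcal P-\vartheta)\zeta\rangle=\langle\xi,r\rangle-2\eta\langle r,r-Ya_1^\top\rangle+O(\eta^2K^2w^2).$$

Replacing $\zeta$ by $\xi$ in $\langle\zeta,(\mathcal P'-\mathcal P)\zeta\rangle$ changes it by at most

$$C(K^{3/2}\eta|\Omega|+\mathrm{err})\,\eta\sqrt K\,w|\xi|\le C\eta^2w^2+C\,\mathrm{err}\,|\xi|^2 .$$

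Apply (15) with $\mathcal P\xi=\vartheta\xi+r$. This yields

$$\langle\xi,r\rangle-\langle\zeta,(\mathcal P'-\vartheta)\zeta\rangle=2\eta\Big(w^2+\big\langle r,\ Y(a_1-a_1^\top)+a_2\Omega\big\rangle\Big)+O\big(\eta^2K^2w^2+\mathrm{err}\,|\xi|^2\big). \tag{16}$$

**Step 3: positivity.** The matrix $Z^\top r=-\vartheta Z^\top\xi$ is symmetric, so $\langle r,Z(a_1-a_1^\top)\rangle=0$. We may therefore replace $Y$ by $\Omega$ in (16). The cross term then has absolute value at most

$$\sqrt g\,|r|(2|a_1|+|a_2|)\le\sqrt{\frac{5g}{4\vartheta}}\,w^2\le\sqrt{\frac{65}{68}}\,w^2 .$$

The main term of (16) is thus at least $c\eta w^2$. It absorbs the error $O(\eta^2K^2w^2)$, and (8) follows. ∎

### A.5 Geometry at slow points

**Lemma A.1.** *Let $0<\gamma\le1$, $\theta\le1+\gamma$, $\|B\|\le1/2$, $\|V\|\le2$ and $\eta\le c$. Let $Q=Z(Z^\top Z)^{-1/2}$. Then*

$$|Z-Q|+|Y-Q|\le C|V|,\qquad\|J\|\le1+\eta\gamma+C\eta|V|,\qquad h(Z)-h_\star\le Ck(\gamma+|V|).$$

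*Proof.* By (4), $|Z-Q|\le|B|\le2|V|$. This gives the first bound.

For the second, note that $J\succ0$ and that (5) gives

$$\langle E,JE\rangle\le\alpha|E|^2+\eta\theta|(I-QQ^\top)E|^2+\eta|Y^\top E|^2 .$$

By the first bound, $|Y^\top E|^2\le|Q^\top E|^2+C|V||E|^2$.

For the third, let $W=I+(Y-Q)Q^\top$, and let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $S$. Then $\Lambda=W(N+QSQ^\top)W^\top$. Hence, for $i\le k$,

$$\lambda_i\le\|W\|^2\max\{\mu_i,\nu\}\le(1+C|V|)^2(1+\gamma)\mu_i .$$

Substitute this into $h-h_\star=\frac12\operatorname{tr}B+\frac12\sum_{i\le k}\log(\lambda_i/\mu_i)$. ∎

A plain Taylor bound would linearize $1/(\eta\gamma)$ steps only on a ball of radius about $\gamma$. The next lemma does so on a much larger ball. This is what gives the nearly linear dependence on $1/\epsilon$. We write $\mathbb B(z,R)$ for a complex ball.

**Lemma A.2 (Long-time linearization).** *Let $Z_*$ satisfy the hypotheses of Lemma A.1, and put $\ell=\log(2/\gamma)$. Suppose $R\le c/\ell$, $|V(Z_*)|\le\gamma R^2$ and $b\le1/(\eta\gamma)$. Then $F^b$ is holomorphic on $\mathbb B(Z_*,R)$. There is a real self-adjoint operator $A\succ0$ with $\|A\|\le e$ such that*

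$$|F^b(Z_*+x)-Z_*-Ax|\le C\ell R^2\qquad(|x|<R).$$

*Proof.* In this proof, $N,S,Q,\mathcal P$ are evaluated at $Z_*$.

**Step 1: a model with an exact critical point.** Let $V^0$ be the vector field of the target $\Lambda^0=N+QSQ^\top$. Its matrix $\mathcal R^0(Q)$ is $\mathcal R(Z_*)$ with $Y$ replaced by $Q$. By (11) and Lemma A.1,

$$V(Z_*+x)=V^0(Q+x)+O(\gamma R^2)\qquad(|x|\le c).$$

Write $Z=Q+x=(Q+E)W$, with $W=Q^\top Z$ and $Q^\top E=0$. Since $\Lambda^0Z=(Q+\mathcal PE)SW$,

$$V^0(Z)=(Q+\mathcal PE)(I+E^\top\mathcal PE)^{-1}W^{-\top}-Z .$$

**Step 2: a normal form.** Define the chart

$$\phi(x)=E+\tfrac12Q\big(Z^\top Z-I+W-W^\top\big)=x+O(|x|^2).$$

Define also the self-adjoint operator

$$\mathcal Hy=(I-\mathcal P)(I-QQ^\top)y+Q(Q^\top y+y^\top Q).$$

Its spectrum lies in $[-\gamma,2]$, and $\mathcal H\phi=(I-\mathcal P)E+Q(Z^\top Z-I)$.

We differentiate the three parts of $\phi$ along $V^0$.

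- Right multiplication of $Z$ does not change $E$. Hence the derivative of $E$ is $(\mathcal PE-E)(I+O(|x|))$.
- By (4), the derivative of $Z^\top Z-I$ is $-2(Z^\top Z-I)$.
- The matrix $Z^\top V^0$ is symmetric. Hence the derivative of $W-W^\top$ is $O(|x||V^0|)$.

Thus $\mathrm d\phi[V^0]=-\mathcal H\phi+O(|x||\mathcal H\phi|+|x||V^0|)$. In particular, $|V^0|\le C|\mathcal H\phi|$.

Let $x_u=F^u(Z_*+x)-Z_*$ and $y_u=\phi(x_u)$. As long as $|x_u|\le4R$, Taylor's formula gives

$$y_{u+1}=(I-\eta\mathcal H)y_u+\eta p_u,\qquad|p_u|\le C\big(R|\mathcal Hy_u|+\gamma R^2\big).$$

**Step 3: summation.** For $u\le b$, the spectral theorem gives

$$\|(I-\eta\mathcal H)^u\|\le e,\qquad\|\mathcal H(I-\eta\mathcal H)^u\|\le e\gamma+\min\{2,1/(\eta u)\}.$$

Let $\Pi=\sum\eta|p_u|$, summed over $u<b$ and before any exit from the ball of radius $4R$. Variation of constants gives $\sum\eta|\mathcal Hy_u|\le C\ell(R+\Pi)$. Therefore $\Pi\le C\ell R(R+\Pi)+CR^2$, and so $\Pi\le C\ell R^2$.

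It follows that $|x_u-(I-\eta\mathcal H)^ux|\le C\ell R^2$, including at a first exit time. This bound rules out an exit. Take $A=(I-\eta\mathcal H)^b$. ∎

## B Proofs :: Stretching of curves

For a real interval $I$, let $\mathbb D_I$ be the complex disc of radius $|I|$ centered at the midpoint of $I$. The constants in this appendix do not depend on the dimension $p$.

**Lemma B.1 (Covering a sublevel set).** *Let $y:\mathbb D_I\to\mathbb C^p$ be holomorphic with $|y|\le1$, and let $0<\omega\le1/2$. The set $\{s\in I:|y(s)|\le\omega\}$ is covered by at most $C\log^3(1/\omega)$ intervals $I'\subseteq I$ such that $\mathbb D_{I'}\subseteq\mathbb D_I$ and $|y|\le10\omega$ on $\mathbb D_{I'}$.*

*Proof.* A Taylor polynomial $P$ of degree $\ell\le C\log(1/\omega)$ is within $\omega$ of $y$ on the concentric disc of radius $3|I|/4$. On the real line, $|P|^2$ is a real polynomial of degree at most $2\ell$. So $\{s\in I:|P(s)|\le3\omega\}$ has at most $\ell+1$ components, and its nondegenerate components cover the set in question.

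On such a component $I_0$, Markov's polynomial inequality gives $|P^{(j)}|\le3\omega(2\ell^2/|I_0|)^j$. Hence $|P|\le3e\omega$ within complex distance $|I_0|/(2\ell^2)$ of $I_0$. Divide $I_0$ into $4\ell^2$ equal parts. ∎

Fix a constant $C_2\ge1$, and let $m=q^3$ for a sufficiently large integer $q$. Consider a composition $\Phi=\Psi_{n_0}\circ\dots\circ\Psi_1$ and a Borel set $\mathcal S\subseteq\mathbb R^p$. Assume that each $\Psi_i$ satisfies one of the following two conditions at all points $z\in\Psi_{i-1}\circ\dots\circ\Psi_1(\mathcal S)$.

- **(L)** $\Psi_i$ is holomorphic on $\mathbb B(z,e^{-C_2m})$, and the image of this ball has diameter at most 1.
- **(Q)** $\Psi_i=\psi^m$, and there are $\rho\in[e^{-q^2},1]$ and $a\in[0,1]$, independent of $z$, with the following properties. The orbit $z_u=\psi^u(z)$ satisfies $|z_u-a^uz|\le\rho/100$ for $u\le m$. There is a real self-adjoint $A=A(z)\succ0$ with $\|A\|\le C_2$ such that, for $u<m$, the map $\psi$ is holomorphic on $\mathbb B(z_u,\rho)$ and $\|\mathrm d\psi-A\|\le1/(10m)$ there.

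**Lemma B.2 (Length bound).** *Suppose $n_L$ of the maps satisfy (L) and the remaining $n_Q$ satisfy (Q). For every unit-speed segment $z(s)$, $0\le s\le1$,*

$$\int_{\{s:\,z(s)\in\mathcal S\}}|\partial_s\Phi(z(s))|\,ds\le C\exp\big(Cn_Lm+Cn_Qm^{2/3}\log m\big),$$

*where $C$ depends only on $C_2$.*

*Proof.* Call $s$ *good* if $z(s)\in\mathcal S$. A *cell* for a partial composition is an interval $I$ such that the composed curve is holomorphic on $\mathbb D_I$ and its image has diameter at most 1.

By Cauchy's estimate, each final cell contributes at most 2 to the integral. It therefore suffices to count cells that cover the good parameters. Initially two cells suffice.

Cauchy's estimate also shows that splitting a cell into $\lceil C/x\rceil$ equal parts reduces the image diameter to $x$. We always discard parts that contain no good parameter. A map of type (L) thus multiplies the count by at most $e^{Cm}$. It remains to treat a map of type (Q).

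**Step 1: local coordinates.** Split a cell into at most $e^{Cq^2}$ parts whose images have diameter at most $\rho e^{-q^2}/100$. In each part, fix a good orbit $(z_u)$ and its operator $A$. Let $x_u(s)$ be the orbit of parameter $s$ minus $z_u$. On $|x_u|<\rho$,

$$x_{u+1}=Ax_u+f_u(x_u),\qquad f_u(0)=0,\qquad\operatorname{Lip}f_u\le1/(10m). \tag{17}$$

By (Q), every good $s$ satisfies $|x_u(s)|\le\rho/25$ for all $u\le m$.

**Step 2: a holomorphic shadow orbit.** Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $A$ for eigenvalues at most $e^{1/q}$ and above $e^{1/q}$, respectively. Consider the Lyapunov–Perron equation

$$w_u=A^u\Pi_-x_0(s)+\sum_{v<u}A^{u-1-v}\Pi_-f_v(w_v)-\sum_{u\le v<m}A^{u-1-v}\Pi_+f_v(w_v).$$

Use the norm $\|w\|_*=\max_{u\le m}e^{(m-u)/q}|w_u|$. The first term has norm at most $\rho/100$, and the rest is $1/10$-Lipschitz in $w$. So there is a solution with $\|w\|_*\le\rho/90$. It is holomorphic in $s$ on the whole disc, and it solves (17).

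A good orbit satisfies the same equation with the additional term $A^{u-m}\Pi_+x_m$. Hence $y_u:=x_u-w_u$ obeys

$$|y_u(s)|\le\rho\,e^{-(m-u)/q}\qquad\text{for good }s. \tag{18}$$

**Step 3: refinement.** Let $\omega=(C_2+1)^{-q}/100$. Initially $|y_0|\le10\omega\rho$ on the disc.

Suppose $|y_u|\le10\omega\rho$ on a disc. By (17), the next $q$ iterates are holomorphic there and satisfy $|y|\le\rho/10$. If $u+q\le m-Cq^2$, then (18) gives $|y_{u+q}|\le\omega\rho$ at good parameters. Lemma B.1, applied to $y_{u+q}/\rho$, restores the bound $10\omega\rho$ on at most $Cq^3$ smaller discs. We repeat this at most $q^2$ times.

At most $Cq^2$ iterations then remain. Split each interval into $e^{Cq^2}$ further parts. On a part that contains a good parameter, all complex orbits stay within $\rho/2$ of that good orbit until time $m$. These parts are cells for the composition that includes $\Psi_i$. In total, the count was multiplied by at most $\exp(Cq^2\log q)$. ∎

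## C Proofs :: The global rate

### C.1 Proof of Lemma 5.1

**Step 1: tameness.** By (4),

$$B'=\alpha^2B+\eta^2(Y^\top Y-I)=(1-2\eta)B+\eta^2V^\top V. \tag{19}$$

The schedule gives $\theta_u,g_u\le1+K$. Induction using (19) and (4) now gives

$$\|B_u\|\le e^{L-2\eta u}+2K\eta,\qquad\|Y_u\|^2\le2K .$$

Since $\eta t_1\ge L$, we have $\|B_u\|\le K^{-20}$ for $u\ge t_1$. The bound on $B_u$ uses the schedule only at times before $u$.

**Step 2: round 0.** The function $\varphi=\frac12\log\det S$ has gradient $Y$. Its Hessian is $O(K)$ near a tame point. Writing $Z'=\alpha(Z+\eta Y/\alpha)$ gives

$$\varphi(Z')\ge\varphi(Z)+\eta|Y|^2/2-2k\eta .$$

By (3) and Step 1, $\varphi(Z_u)-\varphi(Z_0)\le kL$. Summing gives $\sum_{u<t_1}\eta|Y_u|^2\le10kL\le L^2$.

**Step 3: later rounds.** At a tame point, $h(Z')\le h(Z)-\eta|V|^2/2$. The bounds on $h$ and on $\sum\eta|V_u|^2$ therefore follow from the claimed bound on $h(Z_{t_j})$. We prove that bound by induction on $j$.

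We have $h(Z_{t_1})-h_\star\le k\log(4\kappa)\le L/2$. This suffices when $\gamma_j\ge1/L$.

If $\gamma_j<1/L$, then round $j-1$ has duration at least $K/\gamma_{j-1}$. By the induction hypothesis, it contains a time $u$ with $|V_u|^2\le2L^2\gamma_{j-1}^2/K\le\gamma_j^2$. Lemma A.1 and descent give $h(Z_{t_j})-h_\star\le Ck\gamma_j$, as required.

**Step 4: errors.** We claim that $\|B_{t_j}\|\le CK^{-20}\gamma_j$. For $\gamma_j\ge1$ this follows from Step 1. Otherwise, applying (19) over round $j-1$ gives

$$\|B_{t_j}\|\le e^{-2K/\gamma_{j-1}}K^{-20}+2\eta L^2\gamma_{j-1},$$

which proves the claim.

By (19), both $\sup_{u\ge t_j}\|B_u\|$ and $\sum_{u\ge t_j}\eta\|B_u\|$ are at most

$$\|B_{t_j}\|+\sum_{u\ge t_j}\eta^2|V_u|^2\le CK^{-20}\gamma_j .$$

The remaining assertions follow. ∎

### C.2 Proof of Proposition 5.2

Let the stall occur at time $t$ in round $j$.

**Step 1: a covector and its thresholds.** Let $\xi_t=wv^\top$, where $w$ and $v$ are top unit eigenvectors of $N_t$ and $D_t$. Then $Z_t^\top\xi_t=0$ and $\mathcal P_t\xi_t=\theta_t\xi_t$. For $u<t$, define

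$$\xi_u=J_u\xi_{u+1},\qquad\vartheta_t=1+0.9\gamma_j,\qquad\vartheta_u=\vartheta_{u+1}-C\,\mathrm{err}_u ,$$

with $C$ as in (8). Since the Jacobians are self-adjoint, $\|\mathrm dF^t(Z_0)\|\ge|\xi_0|$.

Suppose that for some $t'\le t$ and $\bar\Theta\ge1$,

$$g_u\le0.65\,\bar\Theta\quad\text{and}\quad\vartheta_u\ge0.85\,\bar\Theta\qquad(t'\le u\le t). \tag{20}$$

Iterating Lemma 4.3 gives

$$2K|\xi_{t'}|^2\ge0.05\gamma_j\prod_{u=t'}^{t-1}\big(1+\eta(\vartheta_u-1)\big)^2 .$$

Before time $t'$, use $J_u\succeq(1-\eta-\eta\|Y_u\|^2)I$ and $\|Y_u\|^2\le|\Omega_u|^2+2$. Together with Lemma 5.1, these give

$$\log|\xi_0|\ge\sum_{u=t'}^{t-1}\log\big(1+\eta(\vartheta_u-1)\big)-6\eta t'-CL^2. \tag{21}$$

**Step 2: a stall in round 0.** Since $Y^\top Y\preceq\lambda_1D$, condition (3) gives $\Theta_0\le2L$. By (6), $\Theta_u\le2L+CK\eta u$. A stall therefore requires $\eta t\ge c$.

Take $t'=t-\lceil1/(\eta L)\rceil\ge0$ and $\bar\Theta=1+K$. By (7), $g_u\le0.65\bar\Theta$ for all $u\le t$. On $[t',t]$,

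$$\vartheta_u\ge1+0.9K-CK/L\ge1+0.89K .$$

So (20) holds, and (21) gives $\log|\xi_0|\ge0.8K/L-CL^2>K/L^2$.

**Step 3: a stall in a later round.** Set

$$i=\min(j,j_*),\qquad\bar\Theta=1+\gamma_i,\qquad t'=t_i+\lceil9/(\eta\bar\Theta)\rceil .$$

The schedule gives $\Theta_u\le\bar\Theta$ on $[t_i,t]$. Hence (7) gives the first condition in (20).

By Lemma 5.1, $\vartheta_u\ge1+0.89\gamma_j$ in round $j$. In an earlier round $j'$ with $i\le j'<j$, it gives $\vartheta_u\ge1-C\gamma_{j'}/K^2$. Such earlier rounds occur only when $\bar\Theta\le1.1$. So the second condition in (20) also holds.

Round $j$ contributes at least $0.8(\gamma_j\tau_j/2-10)$ to the sum in (21). By (10), the earlier rounds together contribute at least $-CL/K$. Finally, (9) gives

$$\log|\xi_0|\ge0.4\gamma_j\tau_j-6\eta t_i-CL^2\ge0.4K-CL^2>K/L^2. \qquad ∎$$

### C.3 Proof of Proposition 5.3

Consider an epoch of round $j$ on a trajectory that is on schedule. Write $\gamma=\gamma_j$ and $b=b_j$.

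**Step 1: every epoch satisfies (L).** If $\gamma\ge1$, then (5) gives $\|J_u\|\le1+6\eta\gamma$. If $\gamma<1$, then Lemma A.1 gives $\|J_u\|\le1+\eta\gamma+C\eta|V_u|$. In that case, Cauchy–Schwarz and Lemma 5.1 bound the sum of $\eta|V_u|$ over the epoch by $\sqrt{2mL^2}\le m$. In both cases,

$$\prod_{u\in\text{epoch}}\max\{1,\|J_u\|\}\le e^{Cm}. \tag{22}$$

The same bound holds for an incomplete epoch.

By (12), within complex distance $e^{-L}$ of $Z_u$ the Jacobian has norm at most $\|J_u\|+\eta\gamma$. So complex orbits that start within $e^{-C_2m}$ of the trajectory stay within $e^{-L}$ of it during the epoch, for a suitable absolute $C_2$. This proves (L).

**Step 2: quiet epochs satisfy (Q).** Call the epoch *quiet* if

$$\sum_{u\in\text{epoch}}\eta|\Omega_u|^2\le m^{-9}\frac{\gamma}{1+\gamma}.$$

Set $\rho=m^{-2}(1+\gamma)^{-1/2}$. By Cauchy–Schwarz, a quiet epoch has $\sum\eta|\Omega_u|\le m^{-2}\rho$.

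We have $Z_{u+1}=a_0Z_u+\eta\Omega_u$, where $a_0=\alpha$ in mode 0 and $a_0=1$ in mode 1. If the epoch starts at time $u_0$, then

$$|Z_u-a_0^{u-u_0}Z_{u_0}|\le m^{-2}\rho .$$

This is the first requirement of (Q), with $\psi=F^b$ and $a=a_0^b$.

Suppose $\gamma\ge1$. The map $Z\mapsto J(Z)-\alpha I$ is homogeneous of degree $-2$, and $1-a_0^{u-u_0}\le m/K\le m^{-2}$. By (12), every complex $Z$ within $C\rho$ of $Z_u$ satisfies

$$\|J(Z)-J_{u_0}\|\le C\eta\gamma m^{-2}.$$

Complex orbits that start within $\rho$ of the trajectory therefore stay within $C\rho$ of it for one block. Along them, $\|\mathrm dF^b-J_{u_0}^b\|\le Cm^{-2}$. Take $A=J_{u_0}^b$.

Suppose $\gamma<1$. The epoch has duration at least $m/(2\gamma)$, so it contains an iterate $Z_*$ with $|V(Z_*)|\le\gamma\rho^2$. Apply Lemma A.2 with $R=3\rho$, followed by Cauchy's estimate. On $\mathbb B(Z_*,2\rho)$ this gives

$$\|\mathrm dF^b-A\|\le CL\rho\le1/(10m).$$

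That ball contains all the balls required by (Q).

**Step 3: counting.** By (10), the number of epochs before $t_{j_{\rm end}+1}$ is $n_{\rm ep}\le CKL/m$. By Lemma 5.1, each round contains at most $2L^2m^9$ epochs that are not quiet.

Fix an epoch boundary $t$, and fix a labeling of the preceding epochs as quiet or not quiet. Let $\mathcal S$ be the set of matrices $G$ whose trajectory is on schedule up to $t$ and has this labeling. The affine map $G\mapsto Z_0$ satisfies (L), and its inverse is $\beta$-Lipschitz.

Apply Lemma B.2 to the map $G\mapsto Z_t$. If $\mathcal S$ is nonempty, the exponent in that lemma is at most

$$CL^3m^{10}+CKLm^{-1/3}\log m\le CKL^{-3}\log L .$$

Fix all entries of $G$ except one, and split the remaining line into unit intervals. The suprema of the Gaussian density over these intervals sum to at most 2. Integrating, and then summing over the $dk$ entries, gives

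$$\mathbb E\big[\mathbf 1_{\mathcal S}\,\|\mathrm dF^t(Z_0)\|\big]\le C\beta dk\,\exp(CKL^{-3}\log L).$$

There are at most $2^{n_{\rm ep}+1}$ choices of boundary and labeling. Apply Markov's inequality and a union bound. Outside an event of probability $\delta/2$, we obtain $\log\|\mathrm dF^t(Z_0)\|\le K/(2L^2)$ at every epoch boundary reached on schedule. By (22), an incomplete epoch adds at most $Cm\le K/(2L^2)$. ∎

### C.4 Proof of Theorem 3.1

With probability at least $1-\delta/2$, we have $|G|^2\le2dk/\delta$, and hence $\|Z_0\|^2\le e^L$. Assume this event, the event of Proposition 5.3, and (3). By Proposition 5.2, the trajectory cannot stall while it is on schedule.

**Step 1: the schedule holds forever.** We use induction on time, starting from $\Theta_0\le2L$.

In round 0, suppose $\Theta_u\ge1+0.98K$. Then $\Theta_u-\theta_u\ge0.03K$, and (6) gives $\Theta_{u+1}\le\Theta_u$. Below this threshold, one step increases $\Theta$ by at most $C\eta K$. Hence $\Theta\le1+0.985K$ through time $t_1$. Switching to mode 1 cannot increase $\Theta$, by (4) and $\|B_{t_1}\|\le1$.

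Now suppose round $j\ge1$ starts with $\Theta\le1+0.995\gamma_j$. By (6) and Lemma 5.1, all later increases of $\Theta$ total at most $C\gamma_j/K^2$. So the schedule holds throughout the round.

If $j\le j_{\rm end}$, then $\Theta$ cannot exceed $1+0.98\gamma_j$ during the entire second half of the round. Otherwise, because there is no stall, (6) would decrease it by at least $c\gamma_j^2\tau_j\ge cK\gamma_j$, which is impossible. Therefore

$$\Theta_{t_{j+1}}\le1+0.985\gamma_j\le1+0.995\gamma_{j+1}.$$

This closes the induction.

**Step 2: gap-free accuracy.** By (10), $T\ge t_{j_{\rm end}+1}$. For $t\ge t_{j_{\rm end}}$, Lemma 5.1 gives $h(Z_t)-h_\star\le\epsilon/L$ and $\|B_t\|\le\epsilon/L$.

Fix such a time. Let $Q$ be the polar factor of $Z$, and let $H=Q^\top\Lambda Q$. The radial decomposition of Anonymous (2027) reads

$$2(h-h_\star)=\big(\operatorname{tr}B-\log\det(I+B)\big)+\sum_{i\le k}\log\frac{\lambda_i}{\lambda_i(H)} .$$

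The first term is nonnegative. On the orthogonal complement of the range of $Q$, the matrix $N$ is the Schur complement of $H$ in $\Lambda$. Hence

$$\prod_{i\le d-k}\frac{\lambda_i(N)}{\lambda_{k+i}}=\prod_{i\le k}\frac{\lambda_i}{\lambda_i(H)}\le e^{2\epsilon/L}.$$

By interlacing, every factor in both products is at least 1. Since $S=(I+B)^{1/2}H(I+B)^{1/2}$, we conclude that

$$\nu\le(1+C\epsilon/L)\lambda_{k+1},\qquad|\lambda_i(S)/\lambda_i-1|\le C\epsilon/L. \tag{23}$$

These give the first two claims of (i).

By (4), $X^\top MX=SY^\top YS\succeq(1-\|B\|)S^2$. Therefore

$$|M-XX^\top|^2-|M-M_k|^2\le\sum_{i\le k}\Big(\lambda_i^2-(1-2\|B\|)\lambda_i(S)^2\Big)\le\epsilon|M_k|^2 .$$

**Step 3: linear convergence.** Assume $\epsilon\le\Delta$. For all $t\ge t_{j_{\rm end}}$, (23) gives $\theta_t\le1-\Delta/2$, and the schedule gives $\|Y_t\|\le2$.

Put $w=(I-\mathcal P)V+YV^\top Y$, so that $JV=V-\eta w$. Since $V^\top Y$ is symmetric,

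$$\langle V,w\rangle=\langle V,(I-\mathcal P)V\rangle+|V^\top Y|^2\ge\tfrac\Delta2|V|^2,\qquad|w|^2\le C\langle V,w\rangle .$$

By (11), $V'=JV+O(\eta^2|V|^2)$. Hence

$$|V'|\le\big(1-\eta\Delta/4+C\eta^2|V|\big)|V| .$$

By Lemma 5.1 and (9), some time in round $j_{\rm end}$ has $|V|\le\epsilon/L^3$. From that time on, $|V|$ contracts by at least the factor $1-\eta\Delta/5$ at each step. Summing the steps shows that $Z_t$ has a limit $Z_\infty$, with

$$|Z_t-Z_\infty|\le5L^{-3}(1-\eta\Delta/5)^{t-T}\qquad(t\ge T).$$

At the limit, $V=0$ and $\theta<1$. So $Z_\infty$ is an orthonormal basis of an invariant subspace whose eigenvalues all exceed the omitted ones. This is the leading eigenspace, and therefore

$$|X_tX_t^\top-M_k|\le3\lambda_1|Z_t-Z_\infty|\le\lambda_1(1-\eta\Delta/5)^{t-T}. \qquad ∎$$
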